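# Meeting times and Monte Carlo errors of Hamiltonian Monte Carlo in funnels

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased estimators built from coupled Markov chains are justified by moment conditions on the meeting time. We show that any Markovian coupling that can meet uniformly from a set of stationary probability greater than one half has exactly the polynomial moments allowed by the mixing rate of a single chain. We then determine that rate for Hamiltonian Monte Carlo with a random step size in centered hierarchical models, such as logistic regression with random effects.

Suppose that the scale of the random effects is bounded, with prior density of order $\sigma^{b-1}$ at zero, and that the step size has density of order $\varepsilon^{a-1}$ at zero. Under further conditions on the model and the sampler, the tail of the meeting time from stationarity is of order $t^{-b/(a+2)}$, and the asymptotic variance of a fixed effect is finite if and only if $b>a+2$. This answers a question of Douc, Jacob, Lee and Vats. With a Uniform prior and an Exponential step size, as in their main experiment, the expected meeting time and the asymptotic variance are infinite, and errors are of order $t^{-1/4}$.

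In these models, when $b\le2$, the asymptotic variance remains infinite for every reversible sampler that takes a bounded number of leapfrog steps of a common bounded size with a fixed diagonal mass matrix, however that size is selected. For a bounded scale, a separate random step size for the random effects restores the Monte Carlo rate.

## 1 Introduction

### 1.1 Asymptotic variances and meeting times

Let $P$ be a Markov kernel on a measurable space $(\mathbb X,\mathcal X)$, with invariant probability measure $\pi$. Markov chain Monte Carlo (MCMC) approximates $\pi(h)$ by the average $\bar h_t=t^{-1}\sum_{k=0}^{t-1}h(X_k)$. Its accuracy is usually summarized by the asymptotic variance
$$
v(P,h)=\lim_{t\to\infty}t\,\mathrm{var}_\pi(\bar h_t).
$$
For reversible $P$ and $h\in L^2(\pi)$, the limit exists in $[0,\infty]$. If it is finite and the chain is ergodic, a central limit theorem (CLT) holds at rate $\sqrt t$ (Kipnis and Varadhan, 1986).

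A *Markovian coupling* is a kernel $\bar P$ on $\mathbb X\times\mathbb X$ such that $\bar P(x,y;\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$. We require the diagonal to be absorbing, and we write $\tau=\inf\{t\ge0:X_t=Y_t\}$ for the meeting time. Glynn and Rhee (2014) and Jacob et al. (2020) use couplings to estimate $\pi(h)$ without bias. Douc et al. (2022) use them to estimate solutions of the Poisson equation $(I-P)g=h_0$, where $h_0=h-\pi(h)$, and thereby obtain unbiased estimators of $v(P,h)$. Their theory rests on the condition
$$
\mathbb E_{\pi\otimes\pi}[\tau^\kappa]<\infty\quad\text{for some }\kappa>1. \tag{1.1}
$$
This condition is usually checked with a Lyapunov function (Jacob et al., 2020; Middleton et al., 2020; Atchadé and Jacob, 2024).

### 1.2 Hierarchical models and funnels

In a centered hierarchical model, the random effects $\gamma_1,\dots,\gamma_G$ are $\mathrm{Normal}(0,\sigma^2)$ and the scale $\sigma$ is unknown. The posterior distribution narrows as $\sigma\to0$, forming a *funnel* (Neal, 2003). Commonly recommended priors on $\sigma$, such as the Uniform and half-Cauchy distributions, have positive density at zero (Gelman, 2006).

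Funnels are a familiar difficulty for Hamiltonian Monte Carlo (HMC); see Betancourt and Girolami (2015) and the survey of Fernandez-de-Retana and Almeida (2026). Livingstone et al. (2019) give general conditions under which HMC is, or is not, geometrically ergodic. Proposed remedies include:

- reparametrization (Papaspiliopoulos et al., 2007);
- position-dependent metrics (Kailas et al., 2026);
- locally selected step sizes (Modi et al., 2024; Biron-Lattes et al., 2024);
- random step sizes, studied by Qin (2026) and by Grazzi et al. (2026), who report experiments on a funnel.

We know of no earlier determination of the convergence rate of HMC in a funnel.

Douc et al. (2022, Section 5.2) apply HMC with a random step size to a logistic regression with random effects. They point out that the analysis of Heng and Jacob (2019) breaks down when $\sigma$ can approach zero, and they leave the behavior of the meeting time as an open question.

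### 1.3 Contributions

In Section 2 we show that (1.1) is a property of $P$ alone, among all Markovian couplings that can meet uniformly from a set of probability greater than $1/2$. No drift condition is involved.

In Section 3 we obtain the exact orders of the meeting time tail, of the variance of $\bar h_t$ and of its typical error, for HMC with a random step size. We assume a bounded scale, a Lipschitz log-likelihood and a diagonal mass matrix. If the step size is unbounded, we also need enough of the masses to be distinct. Subject to that last condition, the results cover the experiment of Douc et al. (2022). There, (1.1) fails for every Markovian coupling, and the asymptotic variance being estimated is infinite.

In Section 4 we show that, for the usual priors, no rule for selecting a single bounded step size can remove the problem, as long as the sampler is reversible, its mass matrix is fixed and diagonal, and its trajectories have a bounded number of steps. For a bounded scale, we then give a small modification of the sampler that satisfies (1.1) with any prescribed $\kappa$.

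Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on the model, the sampler, the coupling and $h$. We write $A\asymp B$ when $cB\le A\le CB$.

## 2 Meeting times and mixing rates

### 2.1 Couplings that meet from a large set

Consider the strong mixing coefficient and the average total variation distance,
$$
\alpha(t)=\sup_{0\le f,g\le1}\big|\mathrm{cov}_\pi(f(X_0),g(X_t))\big|,\qquad
\beta(t)=\int\pi(\mathrm dx)\,\|P^t(x,\cdot)-\pi\|_{\rm TV}.
$$
Both are non-increasing. By the coupling inequality, every Markovian coupling satisfies
$$
\alpha(t)\le\beta(t)\le\mathbb P_{\pi\otimes\pi}(\tau>t). \tag{2.1}
$$
The following condition yields a converse.

**Assumption 1.** There are a set $\mathcal C$ with $\pi(\mathcal C)>1/2$, an integer $t_0\ge1$ and $\eta>0$ such that $\mathbb P_{x,y}(\tau\le t_0)\ge\eta$ for all $x,y\in\mathcal C$.

**Theorem 2.** *Under Assumption 1, for every $\kappa>0$,*
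$$
\mathbb E_{\pi\otimes\pi}[\tau^\kappa]<\infty\iff\sum_{t\ge1}t^{\kappa-1}\alpha(t)<\infty,
$$
*and $\mathbb P_{\pi\otimes\pi}(\tau>t)=O(t^{-\kappa})$ if and only if $\alpha(t)=O(t^{-\kappa})$.*

The proof, in Appendix A, gives a non-asymptotic bound. It uses the fact that two chains which each spend most of their time in $\mathcal C$ must often be there together, whatever their dependence.

The equivalence between mixing rates and moments of regeneration times is classical (Bolthausen, 1982), as is the blocking argument that we use (see Rio, 2017). Theorem 2 extends the equivalence to couplings that are arbitrary outside $\mathcal C\times\mathcal C$. The threshold $1/2$ also arises in Qin and Hobert (2021), as a consequence of standard drift conditions.

### 2.2 Interpretation and verification of Assumption 1

On a countable space, Assumption 1 holds whenever the chains can meet from every pair of states, by taking $\mathcal C$ finite.

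On a Euclidean space, consider a Metropolis–Hastings kernel with positive continuous target and proposal densities. Couple the proposals maximally and use a common Uniform variable in the acceptance step. From any two points of a compact set, the probability of proposing a common point in the unit ball is bounded below, and so is the probability that both chains accept it. Thus Assumption 1 holds with $t_0=1$. It also holds for any mixture that gives positive weight to such coupled moves.

The constant $1/2$ is sharp. Let $P$ draw independent Uniform variables on $[0,1)$ and let $\mathcal C=[0,1/2)$. Use the same draw for both chains if they are equal or both in $\mathcal C$. Otherwise, shift the second draw by $1/2$ modulo one. Then $\alpha(1)=0$, but $\mathbb P_{\pi\otimes\pi}(\tau=\infty)=3/4$.

## 3 Hamiltonian Monte Carlo in the funnel

### 3.1 Model and sampler

The state is $x=(\theta,u,\gamma)\in\mathbb R^d\times\mathbb R\times\mathbb R^G$. It consists of the fixed effects, an unconstrained version of the scale, and the random effects. We consider the two usual transformations,
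$$
\sigma(u)=\frac{\bar\sigma}{1+e^{-u}}\quad(\textit{bounded scale}),\qquad\sigma(u)=e^u\quad(\textit{unbounded scale}).
$$
The prior on $\theta$ is $\mathrm{Normal}(0,\Sigma)$, the prior density of $u$ is $q$, and the likelihood is $e^{-\ell(\theta,\gamma)}$. Hence $\pi\propto e^{-U}$, with
$$
U(x)=\ell(\theta,\gamma)+\tfrac12\theta^\top\Sigma^{-1}\theta+\frac{|\gamma|^2}{2\sigma(u)^2}+G\log\sigma(u)-\log q(u).
$$

**Assumption 3.** The function $\ell$ is non-negative and $C^2$, with bounded gradient. The density $q$ is positive and $C^2$, the derivative of $\log q$ is bounded, and $q(u)\asymp e^{bu}$ on $u\le0$ for some $b>0$. If the scale is bounded, then also $q(u)\asymp e^{-b'u}$ on $u\ge0$ for some $b'>0$.

The prior density of $\sigma$ is then of order $\sigma^{b-1}$ at zero. The Uniform and half-Cauchy priors both have $b=1$. Logistic likelihoods satisfy the condition on $\ell$ for all data and covariates.

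Fix a diagonal mass matrix $M$, with entries $m_1,\dots,m_G$ for the random effects. A leapfrog step of size $\varepsilon$ maps $(x_i,p_i)$ to $(x_{i+1},p_{i+1})$ through
$$
p_{i+1/2}=p_i-\tfrac\varepsilon2\nabla U(x_i),\qquad x_{i+1}=x_i+\varepsilon M^{-1}p_{i+1/2},\qquad p_{i+1}=p_{i+1/2}-\tfrac\varepsilon2\nabla U(x_{i+1}).
$$
At each iteration, *randomized HMC* draws $p_0\sim\mathrm{Normal}(0,M)$, a step size $\varepsilon$ and a number of steps $N\in\{1,\dots,L\}$, independently of each other and of the state. It performs $N$ leapfrog steps and applies the Metropolis rule. Its kernel $P$ is reversible. When $N=1$, the move is that of the Metropolis-adjusted Langevin algorithm (MALA).

**Assumption 4.** We have $\mathbb P(N=1)>0$. The step size has a density that is $\asymp\varepsilon^{a-1}$ near zero for some $a>0$, and $G>a+2$. Moreover, one of the following holds:

1. $\varepsilon$ is bounded;
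2. $\varepsilon$ has moments of all orders, and either $L=1$ or $m_1,\dots,m_G$ take more than $L+a+1$ distinct values.

The condition on the masses is used only to exclude resonant trajectories with large step sizes.

Write $z=\gamma/\sigma(u)$ and $R=(1+|\theta|^2+|z|^2)^{1/2}$.

**Definition 5.** A test function $h$ has *polynomial growth* if $|h|\le CR^k$ for some $k$. It is *nondegenerate* if, in addition, $h(\theta,u,\sigma(u)z)\to h_*(\theta)$ as $u\to-\infty$ for all $(\theta,z)$, where $h_*$ is not almost everywhere equal to $\pi(h)$.

Any function of $\theta$ that has polynomial growth and is not almost everywhere constant is nondegenerate. Examples are $\theta_j$ and $\mathbb 1(\theta_j>0)$.

### 3.2 Exact rates

**Theorem 6.** *Suppose that the scale is bounded and that Assumptions 3 and 4 hold. Let $P$ be the randomized HMC kernel, let $h$ be nondegenerate, and set*
$$
\kappa_\star=\frac b{a+2}.
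$$

1. *For every Markovian coupling satisfying Assumption 1, as $t\to\infty$,*
$$
\alpha(t)\asymp\beta(t)\asymp\mathbb P_{\pi\otimes\pi}(\tau>t)\asymp t^{-\kappa_\star}.
$$
*The lower bound holds for every Markovian coupling.*

2. *If $\kappa_\star>1$, then $v(P,h)<\infty$. If $\kappa_\star\le1$, then $v(P,h)=\infty$ and, as $t\to\infty$,*
$$
\mathrm{var}_\pi(\bar h_t)\asymp\begin{cases}t^{-1}\log t,&\kappa_\star=1,\\ t^{-\kappa_\star},&\kappa_\star<1.\end{cases}
$$

3. *If $\kappa_\star<1$ and the law of $X_0$ has a density, then the sequence*
$$
t^{\kappa_\star/(1+\kappa_\star)}\,(\bar h_t-\pi(h))
$$
*is tight. Each of its limit laws has a bounded density and infinite variance.*

The exponent can be understood as follows. At scale $\sigma$, a move is accepted only if $\varepsilon$ is at most of order $\sigma$, which happens with probability of order $\sigma^a$. Such a move changes $(\theta,u)$ by about $\sigma$, so about $\sigma^{-2}$ of them are needed for a change of order one. The chain therefore remembers its position for $\sigma^{-(a+2)}$ iterations, in a region of probability $\sigma^b$.

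The lower bounds are established in Appendix B, the upper bounds in Appendix C, and the third part in Appendix D. The passage from a functional inequality to a rate follows Röckner and Wang (2001) and Andrieu et al. (2022). Theorem 2 then transfers that rate to the coupling.

**Remark 7.** If $\kappa_\star\le1$ and $h$ is bounded and nondegenerate, the Poisson equation has no solution $g\in L^1(\pi)$. Otherwise the sums $\sum_{k<t}\pi(h_0P^kh_0)=\pi(h_0(g-P^tg))$ would be bounded, and $v(P,h)$ would be finite.

### 3.3 Illustration: logistic regression with random effects

The model of Douc et al. (2022, Section 5.2) has $G=501$ random effects and a $\mathrm{Uniform}(0,10)$ prior on $\sigma$. We take it in the centered form in which it is written, with the logistic transformation that Stan applies to a bounded parameter. Assumption 3 then holds with $b=b'=1$.

Their step size is Exponential, so $a=1$, and $N$ is Uniform on $\{1,\dots,20\}$. For HMC, Assumption 4 holds provided that at least 23 of the 501 masses are distinct. This is to be expected, since the masses come from empirical variances in a pilot run. For MALA, no such proviso is needed.

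Their coupling uses a reflection-maximal coupling of the proposals when $N=1$. It therefore satisfies Assumption 1, by Section 2.2. For any regression coefficient $h$, Theorem 6 gives
$$
\mathbb P_{\pi\otimes\pi}(\tau>t)\asymp t^{-1/3},\qquad\mathrm{var}_\pi(\bar h_t)\asymp t^{-1/3},\qquad v(P,h)=\infty,
$$
and errors of order $t^{-1/4}$.

Thus their coupling attains the best possible tail exponent, and yet $\mathbb E_{\pi\otimes\pi}[\tau^\kappa]$ is finite only for $\kappa<1/3$. The reported values, 1.76 for HMC and about 115 for MALA, cannot be read as asymptotic variances. They may still describe runs of practical length, because the posterior probability of small $\sigma$ may be very low for these data.

## 4 Choice of step sizes

### 4.1 Step sizes that depend on the state

One might hope to recover a finite asymptotic variance by adapting the step size to the current state. The next definition allows any such rule. Let $\Pi=\pi\otimes\mathrm{Normal}(0,M)$.

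**Definition 8.** A $\pi$-reversible kernel $P$ is a *leapfrog sampler* if there are constants $L$ and $\bar\varepsilon$, and a stationary transition $(X_0,X_1)$ can be equipped with momenta $(p_0,p_1)$, such that:

1. each of $(X_0,p_0)$ and $(X_1,p_1)$ has law $\Pi$;
2. if $X_1\ne X_0$, then, up to the signs of the momenta, these two points are the ends of a trajectory of at most $L$ leapfrog steps of a common size $\varepsilon\in(0,\bar\varepsilon]$.

The step size and the number of steps may depend on the state, the momentum and any trial trajectories. The definition includes reversible versions of the No-U-Turn sampler with a maximal tree depth (Hoffman and Gelman, 2014), and delayed rejection HMC with finitely many stages (Modi et al., 2024), run with a fixed diagonal mass matrix.

**Theorem 9.** *Suppose that Assumption 3 holds, with a bounded or unbounded scale, and that $G\ge3$. For every leapfrog sampler and every Markovian coupling of it, for all large $t$,*
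$$
\mathbb P_{\pi\otimes\pi}(\tau>t)\ge\alpha(t)\ge c\,t^{-b/2}.
$$
*If $b\le2$, then (1.1) fails and $v(P,h)=\infty$ for every nondegenerate $h$.*

The proof is in Appendix B.

### 4.2 A second random step size

The obstruction arises because the same step size is used for $\gamma$ and for $(\theta,u)$. Let $P_2$ be the MALA kernel that uses step size $\varepsilon$ for $(\theta,u)$ and step size $\varepsilon\zeta$ for $\gamma$, where $\zeta\sim\mathrm{Beta}(a',1)$ is drawn independently at each iteration. Let $P'=(P+P_2)/2$.

**Theorem 10.** *In the setting of Theorem 6, for any $a'>0$, every Markovian coupling of $P'$ satisfying Assumption 1 has*
$$
\mathbb P_{\pi\otimes\pi}(\tau>t)\le C\,t^{-b/a'}.
$$
*If $a'<b$, then (1.1) holds and $v(P',h)<\infty$ for every $h$ of polynomial growth.*

The proof is in Appendix C. With $a'<b/4$, condition (1.1) holds for some $\kappa>4$, and any $h$ of polynomial growth has all moments. These are the moment conditions under which Douc et al. (2022, Section 4.3) show that their estimator of the asymptotic variance is unbiased and has finite variance, for an initial distribution with bounded density relative to $\pi$.

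## 5 Discussion

Theorem 2 supports the use of meeting times as a diagnostic. Under Assumption 1, an infinite moment of the meeting time from stationarity is caused by the sampler, and no other Markovian coupling can make it finite. The funnel shows that this happens for standard models, priors and algorithms.

Our results have several limitations:

- The constants are not tracked, so we do not say at what run length the slow rates become visible.
- The meeting time asymptotics concern stationary starts. From fixed initial states the tail may be lighter.
- The third part of Theorem 6 suggests a stable limit of index $1+\kappa_\star$, but we do not prove convergence.
- The upper bounds require a bounded scale.
- Theorem 9 does not cover non-reversible samplers, position-dependent metrics, unbounded numbers of steps, or step sizes that vary within a trajectory.

The proofs are arranged as follows. Appendix A treats general couplings. Appendix B bounds the speed of leapfrog trajectories and derives the lower bounds. Appendix C proves a weighted Poincaré inequality and derives the upper bounds. Appendix D determines the typical error.

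## A Proof of Theorem 2

Let $\Delta=(\pi(\mathcal C)-1/2)/2$ and $\bar\alpha(n)=n^{-1}\sum_{k<n}\alpha(k)$. We show that, for all integers $n,r\ge1$,
$$
\mathbb P_{\pi\otimes\pi}(\tau>4rn+t_0)\le4^r\Big\{r\,\alpha(n)+\Big(\frac{2\bar\alpha(n)}{\Delta^2}\Big)^r\Big\}+(1-\eta)^{2\Delta n/t_0}. \tag{A.1}
$$

Consider the $2r-1$ blocks $\{2kn,\dots,(2k+1)n-1\}$, for $0\le k\le2r-2$. Call a block *poor* for a chain if that chain spends less than a fraction $1/2+\Delta$ of the block in $\mathcal C$. Each chain is stationary. The fraction has mean $1/2+2\Delta$ and variance at most $2\bar\alpha(n)$, so a block is poor with probability at most $2\bar\alpha(n)/\Delta^2$.

By the Markov property, the indicators of two events of one chain that are separated by at least $n$ steps have covariance at most $\alpha(n)$. By induction, $r$ given blocks are all poor for that chain with probability at most $(2\bar\alpha(n)/\Delta^2)^r+r\alpha(n)$. If every block is poor for at least one chain, then one chain has $r$ poor blocks. Since $2\binom{2r-1}r\le4^r$, the first term of (A.1) bounds the probability of this event.

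Otherwise some block is poor for neither chain, and the pair visits $\mathcal C\times\mathcal C$ at least $2\Delta n$ times before time $4rn$. Let $T_1$ be the first visit, and let $T_{k+1}$ be the first visit at or after $T_k+t_0$. For $k=\lceil2\Delta n/t_0\rceil$ we then have $T_k\le4rn$. The strong Markov property gives
$$
\mathbb P_{\pi\otimes\pi}(T_k<\infty,\ \tau>T_k+t_0)\le(1-\eta)^k.
$$
This proves (A.1).

Since $\alpha$ is non-increasing, either condition on $\alpha$ in the theorem implies $\alpha(n)=O(n^{-\kappa})$. Hence $\bar\alpha(n)=O(n^{-\min(\kappa,1/2)})$. Taking $r$ large in (A.1) gives
$$
\mathbb P_{\pi\otimes\pi}(\tau>4rn+t_0)\le C\alpha(n)+Cn^{-\kappa-1}.
$$
This yields the two statements about $\tau$. The converse implications follow from (2.1). ∎

## B Lower bounds

Assumption 3 is in force from now on. Norms and inner products of functions are those of $L^2(\pi)$, and
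$$
\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\mathbb E_\pi[(f(X_1)-f(X_0))^2].
$$
In the coordinates $y=(\theta,u,z)$, the density of $\pi$ is proportional to
$$
q(u)\exp\big\{-\tfrac12|z|^2-\tfrac12\theta^\top\Sigma^{-1}\theta-\ell(\theta,\sigma z)\big\}. \tag{B.1}
$$
As $\ell\ge0$, the measure $\pi$ is at most a constant times the prior. Under the prior, $(\theta,z)$ is Normal and independent of $u$, and $\mathbb P(\sigma\le\xi)\le C\xi^b$ for all $\xi>0$.

With $\lambda=(\log\sigma)'\in(0,1]$ we have, uniformly in $x$,
$$
\nabla_\theta U=\Sigma^{-1}\theta+O(1),\qquad-\partial_uU=\lambda(u)|z|^2+O(1),\qquad\nabla_\gamma U=z/\sigma+O(1). \tag{B.2}
$$
Along a leapfrog trajectory with $N$ steps, the $j$th random effect therefore satisfies
$$
\gamma_1^j=\gamma_0^j+\frac{\varepsilon p_0^j}{m_j}-\frac{\varepsilon^2z_0^j}{2m_j\sigma_0}+O(\varepsilon^2), \tag{B.3}
$$
$$
\gamma_{i+1}^j+\gamma_{i-1}^j=\Big(2-\frac{\varepsilon^2}{m_j\sigma_i^2}\Big)\gamma_i^j+O(\varepsilon^2),\qquad0<i<N. \tag{B.4}
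$$

### B.1 Speed of leapfrog trajectories

Let $\rho(x,p)=R(x)+|p|\ge1$. The following lemma is deterministic.

**Lemma B.1.** *Consider a leapfrog trajectory with $1\le N\le L$ steps of size $\varepsilon>0$, and let $\bar\rho=\max\{\rho(x_0,p_0),\rho(x_N,p_N)\}$. For $0\le i\le N$,*
$$
\varepsilon\lambda(u_i)|z_i|^2\le C(\bar\rho+\varepsilon). \tag{B.5}
$$
*If $\varepsilon\le\bar\varepsilon$, then, with $C$ depending on $\bar\varepsilon$,*
$$
|(\theta_i,u_i)-(\theta_0,u_0)|\le C\varepsilon\bar\rho\quad(0\le i\le N),\qquad\varepsilon|z_i|\le e^{C\bar\rho}\sigma_i\quad(i\in\{0,N\}). \tag{B.6}
$$

*Proof.* By (B.2), each half-step at $x_i$ adds $\frac\varepsilon2\lambda(u_i)|z_i|^2+O(\varepsilon)$ to the momentum of $u$. There are $2N$ half-steps, and their total is at most $2\bar\rho$. The main terms are non-negative, so each is at most $C(\bar\rho+\varepsilon)$. This proves (B.5), and shows that the momentum of $u$ is bounded by $C(\bar\rho+\varepsilon)$ throughout.

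Let $\varepsilon\le\bar\varepsilon$. Since $|\nabla_\theta U|\le C(1+|\theta|)$, induction over the at most $L$ steps bounds $\theta_i$ and its momentum by $C\bar\rho$. The first part of (B.6) follows. In particular, $|\log(\sigma_i/\sigma_0)|\le C\bar\rho$.

For the second part, by reversing the trajectory it suffices to treat $i=0$. Suppose first that $\varepsilon^2\le6m_j\sigma_i^2$ for some $i,j$. Then $\varepsilon\le e^{C\bar\rho}\sigma_0$, and the claim follows from $|z_0|\le\bar\rho$.

Otherwise $\sigma_i\le C\varepsilon$ for all $i$, so $|\gamma_0|+|\gamma_N|\le C\varepsilon\bar\rho$. The coefficient in (B.4) then has modulus at least four. If $i\mapsto|\gamma_i^j|$ is maximal at an interior index, (B.4) gives $4|\gamma_i^j|\le2|\gamma_i^j|+C\varepsilon^2$ there. Wherever the maximum is attained, we obtain $|\gamma_1|\le C\varepsilon\bar\rho$. By (B.3), $\varepsilon^2|z_0|/\sigma_0\le C\varepsilon\bar\rho$, which proves the claim. ∎

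### B.2 Squared jumps at small scales

Let $J=\min\{1,|(\theta,u)(X_1)-(\theta,u)(X_0)|\}$.

**Proposition B.2.** *Let $s=2$ in the setting of Theorem 9, and $s=a+2$ in that of Theorem 6. For all small $\delta>0$,*
$$
\mathbb E_\pi\big[J^2\,\mathbb 1\{\sigma(X_0)\le\delta\}\big]\le C\delta^{b+s}. \tag{B.7}
$$

*Proof.* For randomized HMC, let $(X_1,p_1)$ be the proposal with reversed momentum if it is accepted, and $(X_0,p_0)$ otherwise. Given $\varepsilon$, each of $(X_0,p_0)$ and $(X_1,p_1)$ has law $\Pi$. If $\varepsilon$ is unbounded, set $\bar\varepsilon=1$. Otherwise let $\bar\varepsilon$ be its bound.

*Steps of size at most $\bar\varepsilon$.* Suppose that $X_1\ne X_0$ and $\sigma(X_0)\le\delta$, and consider the end of the trajectory at which $\rho$ is larger. Lemma B.1 shows that, at this end,
$$
\sigma\le\delta e^{C\rho},\qquad\varepsilon\le\delta e^{C\rho}/|z|,\qquad J\le C\varepsilon\rho.
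$$
The integrand in (B.7) is thus at most $\Phi(X_0,p_0,\varepsilon)+\Phi(X_1,p_1,\varepsilon)$, where
$$
\Phi=C\varepsilon^2\rho^2\,\mathbb 1\{\sigma\le\delta e^{C\rho}\}\,\mathbb 1\{\varepsilon\le\delta e^{C\rho}/|z|\}.
$$
For a general leapfrog sampler we maximize $\Phi$ over $\varepsilon$. For randomized HMC we integrate over $\varepsilon$, using $\mathbb E[\varepsilon^2\mathbb 1\{\varepsilon\le\xi\}]\le C\xi^{a+2}$ for all $\xi>0$. In both cases the contribution is at most
$$
C\int\rho^2\Big(\frac{\delta e^{C\rho}}{|z|}\Big)^s\mathbb 1\{\sigma\le\delta e^{C\rho}\}\,\mathrm d\Pi.
$$
Bound $\pi$ by a multiple of the prior and integrate over $u$ first. This gives $C\delta^{b+s}$ times the Normal expectation of $e^{C\rho}|z|^{-s}$, which is finite because $s<G$.

*Steps of size greater than one.* It remains to treat these steps under the second option of Assumption 4, with a bounded scale. Let $\Lambda=\delta^{-\xi}$, where $\xi>0$ will be chosen small. The variables $\varepsilon$, $\rho(X_0,p_0)$ and $\rho(X_1,p_1)$ have all moments. Up to an event of probability $O(\delta^{b+s})$, we may assume that they are at most $\Lambda$.

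Consider an accepted trajectory with $\sigma_0\le\delta$. Let $n$ be the first index $i\ge1$ with $u_i\le0$, or $n=N$ if there is none. Then $|\gamma_n|\le C\Lambda$. In the first case this follows from (B.5), because $\lambda(u_n)\ge1/2$. In the second it follows from $\bar\rho\le\Lambda$. For $1\le i<n$ we have $\bar\sigma/2<\sigma_i<\bar\sigma$.

Define polynomials by
$$
W_0=0,\qquad W_1=1,\qquad W_{i+1}(v)=(2-v/\sigma_i^2)W_i(v)-W_{i-1}(v).
$$
They do not depend on $j$. From (B.4) and $|\gamma_0|\le C\Lambda$, induction gives
$$
\gamma_n^j=W_n(\varepsilon^2/m_j)\,\gamma_1^j+O(\Lambda^{2L}).
$$
The polynomial $W_n$ has degree $n-1\le L-1$, and its leading coefficient has modulus at least $\bar\sigma^{-2(n-1)}$. As $\varepsilon>1$, the distinct values of $\varepsilon^2/m_j$ are separated by a fixed positive distance. Each root of $W_n$ lies within a third of that distance of at most one of these values. By Assumption 4, there is therefore a fixed integer $k>a+2$ such that $|W_n(\varepsilon^2/m_j)|\ge c$ for at least $k$ indices $j$. When $L=1$, this holds with $k=G$, since $W_1=1$.

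For these indices $|\gamma_1^j|\le C\Lambda^{2L}$, so (B.3) gives $|z_0^j|\le C\Lambda^{2L}\delta$. A union bound over sets of $k$ indices shows that this event, together with $\sigma_0\le\delta$, has probability at most $C\delta^b(\Lambda^{2L}\delta)^k$. We conclude by choosing $\xi$ such that $k(1-2L\xi)\ge a+2$. ∎

### B.3 Lower bounds in Theorems 6 and 9

Let $s$ be as in Proposition B.2 and put $\kappa=b/s$. For a bounded Lipschitz function $\chi$, define
$$
f_\delta(x)=\chi(\theta)\,\big(1-|2(u-\log\delta)+1|\big)_+.
$$
This function vanishes unless $\log\delta-1<u<\log\delta$. It is bounded and Lipschitz in $(\theta,u)$, uniformly in $\delta$. Reversibility and Proposition B.2 give
$$
\|f_\delta\|^2\le C\delta^b,\qquad\mathcal E(f_\delta)\le C\delta^{b+s}. \tag{B.8}
$$

*Mixing.* Take $\chi=1$. By (B.1) and dominated convergence, the marginal density of $u$ is $\asymp e^{bu}$ as $u\to-\infty$. Since $1-\xi^t\le t(1-\xi)$ on $[-1,1]$, the spectral theorem gives
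$$
\alpha(t)\ge\|f_\delta\|^2-t\,\mathcal E(f_\delta)-\pi(f_\delta)^2\ge c\delta^b-Ct\delta^{b+s}-C\delta^{2b}.
$$
Choosing $\delta^s$ to be a small multiple of $1/t$ yields $\alpha(t)\ge ct^{-\kappa}$ for large $t$. By (2.1), the same lower bound holds for $\beta(t)$ and for the meeting time tail.

*Variance.* Let $h$ be nondegenerate. Choose a smooth compactly supported $\chi$ such that
$$
\int(h_*(\theta)-\pi(h))\,\chi(\theta)\,e^{-\ell(\theta,0)-\theta^\top\Sigma^{-1}\theta/2}\,\mathrm d\theta>0.
$$
Dominated convergence in (B.1) shows that, for small $\delta$,
$$
\langle h_0,f_\delta\rangle\ge c\delta^b. \tag{B.9}
$$
Introduce
$$
V_t=\langle h_0,(t^{-1}I+I-P)^{-1}h_0\rangle=\sup_{f\ne0}\frac{\langle h_0,f\rangle^2}{t^{-1}\|f\|^2+\mathcal E(f)}.
$$
The quantity $t\,\mathrm{var}_\pi(\bar h_t)$ is the integral of $t^{-1}\sum_{i,j<t}\xi^{|i-j|}$ against the spectral measure of $h_0$. This integrand is comparable to $(t^{-1}+1-\xi)^{-1}$ on $[0,1]$, and lies in $[0,1]$ on $[-1,0]$. Therefore
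$$
cV_t-C\le t\,\mathrm{var}_\pi(\bar h_t)\le CV_t. \tag{B.10}
$$

Let $\delta_j=e^{-j}$ and take $f=\sum_j\delta_j^{-s}f_{\delta_j}$, where $j_0\le j\le s^{-1}\log t$ and $j_0$ is a large constant. The summands are non-zero on disjoint sets, so at most two contribute to any difference $f(x')-f(x)$. Since $t^{-1}\le\delta_j^s$, (B.8) and (B.9) give
$$
t^{-1}\|f\|^2+\mathcal E(f)\le C\sum_j\delta_j^{b-s},\qquad\langle h_0,f\rangle\ge c\sum_j\delta_j^{b-s}.
$$
Hence $V_t\ge c\,\Gamma(t)$ for large $t$, where
$$
\Gamma(t)=\begin{cases}t^{1-\kappa},&\kappa<1,\\ \log t,&\kappa=1,\\ 1,&\kappa>1.\end{cases}
$$
With (B.10), this proves Theorem 9 and the lower bounds in the first two parts of Theorem 6. ∎

## C Upper bounds

The scale is now bounded. We treat two cases together:

- for Theorem 6, set $\iota=1$ and $s=a+2$;
- for Theorem 10, set $\iota=0$ and $s=a'$, and write $P$ for $P'$.

In both cases let $\kappa=b/s$, define $\Gamma$ as above, and put
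$$
w=\sigma^se^{-R},\qquad\mathcal D(f)=\|f\|^2-\|Pf\|^2\le2\mathcal E(f).
$$
Domination by the prior gives, for every $k$, all $\xi>0$ and all $t\ge2$,
$$
\pi(w<\xi)\le C\xi^\kappa,\qquad\pi\Big(\frac{R^k}{w+1/t}\Big)\le C\int q(u)\min\{\sigma(u)^{-s},t\}\,\mathrm du\le C\,\Gamma(t). \tag{C.1}
$$

### C.1 A weighted Poincaré inequality

**Proposition C.1.** *For $f\in L^2(\pi)$ and $c_f=\pi(wf)/\pi(w)$,*
$$
\pi\big(w(f-c_f)^2\big)\le C\,\mathcal D(f).
$$

*Proof. Step 1: local moves.* For a small constant $c_0$, let
$$
r_1=c_0\sigma^\iota R^{-2},\qquad r_2=c_0\sigma R^{-2}.
$$
Let $D_x$ be the diagonal matrix with entries $r_1(x)$ for $(\theta,u)$ and $r_2(x)$ for $\gamma$. Put $B_x=\{x':|D_x^{-1}(x'-x)|\le1\}$, and let $|B_x|$ be its volume.

On $B_x$, the coordinates $(\theta,u)$ vary by at most $Cc_0R^{-2}$, and $z$ varies by at most $Cc_0$. We choose $c_0$ so that $r_i(x')/r_i(x)\in[1/2,2]$ and $|R(x')-R(x)|\le1$ for $x'\in B_x$. By (B.2), $|D_x\nabla U|\le C$ on $B_x$. Consequently, $w(x')$, $|B_{x'}|$ and the density $\pi(x')$ are comparable to their values at $x$, uniformly in $x$ and $x'\in B_x$.

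Consider a MALA move whose step sizes for $(\theta,u)$ and $\gamma$ are within fixed factors of $r_1(x)$ and $r_2(x)$. For $x'\in B_x$, the bound on $D_x\nabla U$ shows that the forward and backward proposal densities are both $\asymp|B_x|^{-1}$. The acceptance probability is therefore bounded below.

When $\iota=1$, such a move occurs if $N=1$ and $\varepsilon\in[r_2/2,r_2]$. When $\iota=0$, it occurs if $P_2$ is selected, $\varepsilon\in[r_1/2,r_1]$ and $\zeta\in[\sigma/(2\bar\sigma),\sigma/\bar\sigma]$. For small $c_0$, we obtain in both cases
$$
P(x,\cdot)\ge c\,\sigma^{s-2\iota}R^{-2a}\,\mathrm{Uniform}(B_x).
$$
Let $\omega(x)^2$ be the variance of $f$ under $\mathrm{Uniform}(B_x)$. Since $\mathcal D(f)$ is the $\pi$-average of the variance of $f$ under $P(x,\cdot)$,
$$
\mathcal D(f)\ge c\,\pi\big(\sigma^{s-2\iota}R^{-2a}\omega^2\big). \tag{C.2}
$$

*Step 2: smoothing.* Let $\phi$ be a smooth probability density supported in the ball of radius $1/4$. Define the smooth function
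$$
F(x)=\int f(x')\,\frac{\phi(D_x^{-1}(x'-x))}{\det D_x}\,\mathrm dx'.
$$
In the coordinates $y=(\theta,u,z)$, the gradients of $\log r_1$ and $\log r_2$ are bounded, and $|D_x^{-1}\partial x/\partial y|\le C\sigma^{-\iota}R^3$. The $y$-gradient of the smoothing kernel is thus at most $C\sigma^{-\iota}R^3/|B_x|$. It is supported in $B_x$ and integrates to zero, so
$$
|\nabla_yF|\le C\sigma^{-\iota}R^3\omega. \tag{C.3}
$$

Let $B_x'=\{x':|D_x^{-1}(x'-x)|\le1/4\}$. By Jensen's inequality, after inserting an integration over a dummy variable $x''$,
$$
(f(x)-F(x))^2\le\frac C{|B_x|^2}\int_{B_x'}\int_{B_x'}(f(x)-f(x'))^2\,\mathrm dx'\,\mathrm dx''.
$$
For $x',x''\in B_x'$, both $x$ and $x'$ belong to $B_{x''}$. Multiply by $w(x)\pi(x)$, integrate over $x$, and replace $w(x)\pi(x)/|B_x|^2$ by its comparable value at $x''$. Integrating over $(x,x')$ first, and then using (C.2), gives
$$
\pi\big(w(f-F)^2\big)\le C\pi(w\omega^2)\le C\,\mathcal D(f). \tag{C.4}
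$$

*Step 3: a continuous inequality.* We use the following result of Bakry et al. (2008, Corollary 1.6). Let $e^{-\Psi}$ be a probability density, with $\Psi$ of class $C^2$ and bounded below. If $y\cdot\nabla\Psi(y)\ge c|y|$ outside a compact set, then the variance of $F$ under this density is at most $C\int|\nabla F|^2e^{-\Psi}$. Such an inequality persists when the density is multiplied by a function bounded above and below.

By (B.1), the density of $w\pi$ in the coordinates $y$ is comparable to $e^{-\Psi}$, where
$$
\Psi=-(s+b)\log\sigma-b'\log(1-\sigma/\bar\sigma)+\tfrac12|z|^2+\tfrac12\theta^\top\Sigma^{-1}\theta+\ell(\theta,\sigma z)+R.
$$
The derivative in $u$ of the first two terms tends to $-(s+b)$ at $-\infty$ and to $b'$ at $+\infty$. The functions $\sigma$, $u\sigma'(u)$ and $\nabla\ell$ are bounded. Hence
$$
y\cdot\nabla\Psi\ge c|u|+cR^2-CR,
$$
and the criterion applies. By (C.3) and (C.2),
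$$
\inf_{\xi\in\mathbb R}\pi\big(w(F-\xi)^2\big)\le C\pi\big(\sigma^{s-2\iota}R^6e^{-R}\omega^2\big)\le C\,\mathcal D(f).
$$
Together with (C.4), this proves the proposition. ∎

### C.2 Upper bounds in Theorems 6 and 10

*Mixing.* Let $|f|\le1$ and $\pi(f)=0$, and put $E_t=\|P^tf\|^2$. Split the space according to whether $w\ge\xi$. Proposition C.1, applied to $P^tf$, and (C.1) give
$$
E_t\le C\xi^{-1}(E_t-E_{t+1})+C\xi^\kappa,\qquad\xi>0.
$$
Taking $\xi^\kappa$ to be a small multiple of $E_t$ yields $E_t-E_{t+1}\ge cE_t^{1+1/\kappa}$. By convexity, $E_{t+1}^{-1/\kappa}-E_t^{-1/\kappa}\ge c$ as long as $E_{t+1}>0$. Thus $E_t\le Ct^{-\kappa}$, uniformly in $f$.

For two such functions, reversibility gives $|\langle f,P^{2t}g\rangle|\le\|P^tf\|\,\|P^tg\|$. Therefore $\alpha(t)=O(t^{-\kappa})$. Theorem 2 transfers this bound to the meeting time, and (2.1) transfers it to $\beta(t)$.

*Variance.* Let $h$ have polynomial growth. Since $w$ is bounded, $|c_f|\le C\|f\|$. Using $\pi(h_0)=0$, the Cauchy–Schwarz inequality, Proposition C.1 and (C.1),
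$$
\langle h_0,f\rangle^2\le\pi\Big(\frac{h_0^2}{w+1/t}\Big)\,\pi\big((w+1/t)(f-c_f)^2\big)\le C\,\Gamma(t)\,\big\{t^{-1}\|f\|^2+\mathcal E(f)\big\}.
$$
Hence $V_t\le C\,\Gamma(t)$. Inequality (B.10) holds for any reversible kernel, so this completes the proofs of Theorem 10 and of the first two parts of Theorem 6. ∎

## D Typical errors

We prove the third part of Theorem 6. Here $s=a+2$ and $\kappa=b/s<1$.

*Step 1: reversible regeneration.* Let $K$ be the closed unit ball. The MALA component has a transition density bounded below on $K\times K$. With $\psi=c\mathbb 1_K$ for small $c$, the kernel
$$
Q(x,\mathrm dx')=P(x,\mathrm dx')-\psi(x)\psi(x')\pi(\mathrm dx')
$$
is therefore non-negative. It is self-adjoint on $L^2(\pi)$, and $Q1=1-\pi(\psi)\psi$.

The splitting construction (Nummelin, 1984) divides the trajectory into an initial segment and independent, identically distributed tours. A tour starts from $\psi\pi/\pi(\psi)$ and follows $Q$ until it is killed. Let $T$ be its length, and let $S(f)=\sum_{k<T}f(X_k)$.

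For $n\ge2$, put $\mu=n/(n+1)$ and $A=I-\mu Q$. Then
$$
\langle f,Af\rangle=\mu\big\{n^{-1}\|f\|^2+\mathcal E(f)+\langle\psi,f\rangle^2\big\}. \tag{D.1}
$$
Since $w$ is bounded below on $K$,
$$
\pi(\psi)|c_f|\le|\langle\psi,f\rangle|+C\,\pi\big(w(f-c_f)^2\big)^{1/2}.
$$
Proposition C.1 thus gives $\langle f,Af\rangle\ge c\,\pi((w+1/n)f^2)$. By duality,
$$
\langle f,A^{-1}f\rangle\le C\,\pi\Big(\frac{f^2}{w+1/n}\Big). \tag{D.2}
$$

Define $\varphi(x)=\mathbb E_x[\mu^{T-1}]\in[0,1]$, so that $\varphi=\pi(\psi)A^{-1}\psi$. From $A1=\pi(\psi)\psi+(1-\mu)Q1$ we get $1-\varphi=(1-\mu)A^{-1}Q1$. By (D.2) and (C.1),
$$
\pi(1-\varphi)\le(1-\mu)\langle1,A^{-1}1\rangle\le Cn^{-\kappa}. \tag{D.3}
$$
Letting $n\to\infty$ shows that $T<\infty$ almost surely from almost every state, and that $\pi(\psi)\sum_kQ^k\psi=1$ almost everywhere. Hence $\mathbb E[S(f)]=\pi(f)/\pi(\psi)^2$ for integrable $f$. In particular $\mathbb E[T]<\infty$, and $Z=S(h_0)$ has mean zero.

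Expand the square of $S(f)$. For $i,k\ge0$, the Markov property gives
$$
\mathbb E\big[\mu^{T-1}f(X_i)f(X_{i+k})\mathbb 1\{T>i+k\}\big]=\frac{\mu^{i+k}}{\pi(\psi)}\,\big\langle Q^i\psi,\ f\,Q^k(f\varphi)\big\rangle.
$$
Summing over $i$ and $k$, we obtain, for $f\in L^2(\pi)$,
$$
\pi(\psi)^2\,\mathbb E[\mu^{T-1}S(f)^2]=2\langle f\varphi,A^{-1}(f\varphi)\rangle-\|f\varphi\|^2. \tag{D.4}
$$

*Step 2: upper bound on the tail of $Z$.* By (D.2), (D.4) and (C.1), we have $\mathbb E[\mu^{T-1}S(f)^2]\le Cn^{1-\kappa}$ for every $f$ of polynomial growth. Taking $f=1$ gives $\mathbb P(n<T\le2n)\le Cn^{-1-\kappa}$. Summing over dyadic ranges gives $\mathbb P(T>n)\le Cn^{-1-\kappa}$. Taking $f=|h_0|$ then gives
$$
\mathbb P(|Z|>n)\le\mathbb P(T>n)+Cn^{-2}\,\mathbb E[\mu^{T-1}S(|h_0|)^2]\le Cn^{-1-\kappa}. \tag{D.5}
$$

*Step 3: lower bound on the tail of $Z$.* Take $f_\delta$ as in (B.9), with $\delta^s=B/n$ for a constant $B\ge1$. By the Cauchy–Schwarz inequality and (D.3),
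$$
|\langle h_0(1-\varphi),f_\delta\rangle|\le\|h_0f_\delta\|\,\pi(1-\varphi)^{1/2}\le CB^{-\kappa/2}\delta^b.
$$
We can therefore fix $B$ such that $\langle h_0\varphi,f_\delta\rangle\ge c\delta^b$ for all large $n$. For such $n$, the function $f_\delta$ vanishes on $K$, so (D.1) and (B.8) give $\langle f_\delta,Af_\delta\rangle\le C\delta^{b+s}$. By (D.4) and the variational formula for $A^{-1}$,
$$
\mathbb E[\mu^{T-1}Z^2]\ge cn^{1-\kappa}. \tag{D.6}
$$

Suppose that $|h_0|\le CR^k$. For $\Lambda\ge1$,
$$
|Z|\le C\Lambda^kT+S(|h_0|\mathbb 1\{R>\Lambda\}).
$$
We have $\mu^{T-1}T^2\le Cn^2$. Using $\mathbb 1\{R>\Lambda\}\le R/\Lambda$ with (D.2), (D.4) and (C.1),
$$
\mathbb E\big[\mu^{T-1}S(|h_0|\mathbb 1\{R>\Lambda\})^2\big]\le C\Lambda^{-1}n^{1-\kappa}.
$$
Also, (D.5) implies $\mathbb E[Z^2\mathbb 1\{|Z|\le\xi n\}]\le C(\xi n)^{1-\kappa}$. Splitting (D.6) at $|Z|=\xi n$ yields
$$
cn^{1-\kappa}\le C(\xi^{1-\kappa}+\Lambda^{-1})\,n^{1-\kappa}+C\Lambda^{2k}n^2\,\mathbb P(|Z|>\xi n).
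$$
Fix $\xi$ small and $\Lambda$ large. Together with (D.5), this shows that
$$
\mathbb P(|Z|>v)\asymp v^{-1-\kappa}\quad\text{as }v\to\infty. \tag{D.7}
$$

*Step 4: sums over tours.* Let $Z_1,Z_2,\dots$ be the successive tour sums. By (D.5),
$$
\mathbb E[|Z|\mathbb 1\{|Z|>v\}]\le Cv^{-\kappa},\qquad\mathbb E[Z^2\mathbb 1\{|Z|\le v\}]\le Cv^{1-\kappa}.
$$
Since $\mathbb E[Z]=0$, truncation at $v$ and Kolmogorov's inequality give
$$
\mathbb P\Big(\max_{k\le n}|Z_1+\dots+Z_k|>v\Big)\le Cnv^{-1-\kappa}. \tag{D.8}
$$

The number of tours completed by time $t$ is $n_t+o(t)$ almost surely, where $n_t=\lfloor t/\mathbb E[T]\rfloor$. The initial segment is almost surely finite. The contribution of the last, incomplete tour is tight, because it exceeds $v$ in modulus with probability at most $\mathbb E[T\,\mathbb 1\{S(|h_0|)>v\}]$. Applying (D.8) to windows around $n_t$ whose length is an arbitrarily small multiple of $t$, we find
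$$
t(\bar h_t-\pi(h))=Z_1+\dots+Z_{n_t}+o_{\mathbb P}\big(t^{1/(1+\kappa)}\big).
$$
Tightness now follows from (D.8).

Finally, $Z_1-Z_2$ also satisfies (D.7). For a small constant $c_1$ and all large $v$, this gives
$$
\mathbb P(c_1v<|Z_1-Z_2|\le v)\ge cv^{-1-\kappa}.
$$
Taking $v=1/|\xi|$, we obtain for small $\xi$
$$
1-\big|\mathbb E[e^{i\xi Z}]\big|^2=\mathbb E\big[1-\cos(\xi(Z_1-Z_2))\big]\ge c|\xi|^{1+\kappa}.
$$
The characteristic function of any limit law of $t^{\kappa/(1+\kappa)}(\bar h_t-\pi(h))$ therefore has modulus at most $\exp(-c|\xi|^{1+\kappa})$ for all real $\xi$. It is integrable, so the law has a bounded density. Since $1+\kappa<2$, its behavior at zero excludes a finite variance. ∎
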